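\documentclass[12pt,notitlepage]{article}
\usepackage{a4wide,latexsym,amsfonts,amssymb,enumerate,amsmath}
\usepackage[english]{babel}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{assu}[defn]{Assumption}
\newcommand{\cip}{\mbox{$\perp\!\!\!\perp$}}
\newcommand{\proof}{\bigskip\noindent{\bf Proof.\enskip}}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1.\enskip}}
\newcommand{\Endproof}{\ \hfill$\Box$\bigskip}
\newcommand{\PP}{\mathbb{P}_n}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Convex G--estimation and the computational limits of structural
nested failure time models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $d$ parameters of a structural nested failure time model can be
G--estimated without inverse probability weights, but this is done by a
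search of exponential cost, or by local methods that may fail. In this
paper we study what it costs to avoid the search. We assume discrete
visit times, finitely many treatments, shift functions that depend
monotonically on a linear predictor, and known or accurately estimated
treatment probabilities. We construct a convex criterion whose expectation
is minimal at the true parameter, also under administrative censoring.
In the accelerated failure time form of the model, with a bounded
nondegenerate design and failures occurring at a positive rate after each
visit, it needs no inverse weights and gives an error of order
$\sqrt{d/n}$. If failures occur only much later, it uses the inverse
probability of remaining untreated. In the worst case this price cannot be
avoided. We exhibit sequentially randomized trials in which grid search
needs $O(d^2\log d)$ patients, whereas, unless ${\rm NP}={\rm RP}$, no
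polynomial-time method can tell a beneficial from a harmful treatment when
the sample size is below one tenth of that inverse probability. The convex
method matches this bound up to a fixed polynomial in $d$ and the number
of visits.
\end{abstract}

\section{Introduction}
This paper asks whether \emph{structural nested failure time models}
(SNFTMs) with many parameters can be fitted in a feasible amount of time.
These models were introduced by Robins (see Robins, 1992), and a rigorous
account is given by Lok, Gill, van der Vaart and Robins~(2004). An SNFTM
specifies how the observed failure time must be transformed to mimic the
failure time without treatment. G--estimation looks for the parameter
value at which the transformed time no longer predicts treatment. It
requires no model for the covariates and, unlike estimation in marginal
structural models (Robins, 2000), no products of inverse treatment
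probabilities.

Lok et al.\ suggest finding the estimator by grid search. This works for
one or two parameters. Suppose however, in their example of AZT and time
to AIDS, that we let the effect depend on current CD4 count, hematocrit,
weight and earlier doses. The grid grows exponentially with the number of
such effect modifiers, and the estimating equations need not be monotone,
so that a local method can end at a wrong point. Artificial censoring, the
usual remedy for limited follow-up, adds discontinuities. These
difficulties are documented by Joffe et al.~(2012) and Vansteelandt and
Joffe~(2014). Hern\'an and Robins~(2020, Chapter~17) regard them as a main
reason why applications are rare and tend to omit effect modification.
One response has been to change the model (Picciotto et al., 2012).
Another is to obtain smooth equations by weighting for censoring, and to
solve these by Newton's method (Yang et al., 2020). We know of no earlier
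estimator for a multiparameter SNFTM with guarantees on both its error and
its running time, and of no lower bound.

In Section~\ref{convex} we show that an SNFTM with a linear predictor can
be fitted by minimizing a \emph{convex} function. Apart from the SNFTM the
method uses only the treatment probabilities, and it allows administrative
censoring. It draws on two kinds of patients: those who fail before the
next visit, and those who stay untreated until they fail. The first kind
needs no inverse weights and, under a nondegeneracy condition, already
gives the rate $\sqrt{d/n}$. In Section~\ref{solve} we show that from this
starting point the relevant solution of any smooth, locally nonsingular
G--estimating equation can be found in polynomial time. Thus no asymptotic
precision is lost.

In Section~\ref{threshold} we prove that in the worst case no
polynomial-time method can do without these two kinds of patients, unless
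${\rm NP}={\rm RP}$. We construct sequentially randomized trials, without
censoring and with a correctly specified SNFTM, in which roughly one
patient in $N$ is of either kind. G--estimation by grid search needs
$O(d^2\log d)$ patients, however large $N$ is. A polynomial-time method
needs more than $N/10$ patients merely to decide whether treatment helps
or harms. The convex method succeeds with $N$ times a fixed polynomial in
$d$ and the number of visits. If there are no early failures, $N$ is
exactly the inverse probability of remaining untreated after the first
visit. In these trials, therefore, the freedom of G--estimation from
inverse weights cannot be realized in polynomial time. In
Section~\ref{loss} we prove a related bound without any complexity
assumption: already for one parameter, there is a trial in which every
Fisher consistent criterion function pays the inverse weight in its
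asymptotic variance.

Several ingredients have precedents. For the ordinary accelerated failure
time model with fixed covariates, convex rank criteria are due to Fygenson
and Ritov~(1994) and Jin et al.~(2003). Our handling of censoring resembles
the trimming of Honor\'e~(1992), and the use of cases only recalls
Vittinghoff and Bauer~(2006). Section~\ref{solve} is a finite-sample form
of the classical one-step argument (Van der Vaart, 1998, Section~5.7).
Zhu~(2018) proved that the optimization problem of instrumental variable
quantile regression is NP-hard; our lower bound concerns all estimators,
applied to data generated from the model. Reducing from unique
satisfiability by a simulator that errs only on rare events is an idea
used by Kane et al.~(2022) for online reinforcement learning.
Section~\ref{loss} uses a mixture argument in the spirit of Osband~(1985).
Gaps between criterion functions and estimating equations were found in
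other models by Dimitriadis et al.~(2020).

\section{Formalization of the problem}
Patients are seen at times $k=0,1,\ldots,K$ until the failure time $T>0$.
At visit $k$ a covariate vector $L_k$ is recorded and a treatment
$A_k\in\{0,1,\ldots,q\}$ is chosen, where $0$ means no treatment. We write
$H_k=(\overline L_k,\overline A_{k-1})$ for the history and
$$\pi_k(a)=P(A_k=a\,|\,H_k,T>k).$$
The planned end of follow-up $C\in(0,\infty]$ is part of $L_0$, and a
patient is observed until time $T\wedge C$. We have $n$ independent
patients, and $\PP$ denotes the average over them. Norms are Euclidean
unless stated otherwise.

\begin{assu}\label{index}\emph{(shift functions with a linear predictor).}
The shift function of treatment $a$ at visit $k$ is modelled as
$t\mapsto\Gamma_k(t,\psi'x_{ka})$. Here $x_{ka}\in\RR^d$ is a known function
of $(H_k,a)$ with $x_{k0}=0$. The known function $\Gamma_k(t,\eta)$ is
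continuous, nondecreasing in $\eta$, an increasing bijection of
$[k,\infty)$ in $t$, and satisfies $\Gamma_k(t,0)=t$. The parameter $\psi$
ranges over a compact convex set $\Theta$ on which $|\psi'x_{ka}|\le B$.
\end{assu}

We write $\Gamma_k^{-1}$ for the inverse with respect to $t$. The
\emph{standard model} is the accelerated failure time model
\begin{equation}\label{std}
\Gamma_k(t,\eta)=t+(e^\eta-1)\min(t-k,1),
\end{equation}
of which the example in Section~4 of Lok et al.~(2004) is a special case.
Define $T_k^\psi=T$ if $k\ge T$ or $k>K$, and otherwise, by backward
recursion,
$$T_k^\psi=\Gamma_k\bigl(T_{k+1}^\psi,\psi'x_{kA_k}\bigr).$$
By induction, $T_k^\psi>k$ whenever $T>k$.

\begin{assu}\label{mim}\emph{(mimicking).}
For some $\psi^*\in\Theta$ and every $k\le K$,
$$A_k\,\cip\, T_k^{\psi^*}\,|\,H_k,\,T>k.$$
\end{assu}

Given $H_k$ the variables $T_k^\psi$ and $T_0^\psi$ determine each other.
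Hence Assumption~\ref{mim} is the conclusion of Theorem~5.1 of Lok et
al.~(2004) for a correctly specified SNFTM. Under consistency and no
unmeasured confounding $\psi^*$ has a causal meaning. We use the SNFTM
only through Assumption~\ref{mim}, and abbreviate $T_k^{\psi^*}$ to $T_k$.

Statements on running time refer to the standard model with $\Theta$ a
box. Real numbers are read and computed to polynomially many binary
digits. Our procedures tolerate such rounding, as they consist of an
approximate minimization and the iteration of a contraction. The
hypothesis ${\rm NP}\ne{\rm RP}$ says that satisfiability of Boolean
formulas cannot be decided by a randomized polynomial-time algorithm.

\section{Convex G--estimation}\label{convex}
Two things spoil the monotonicity of the usual G--estimating equations.
First, $T_k^\psi$ depends on $\psi$ through all later treatments. We avoid
this by following a patient only while no further treatment is given.
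Second, a transformation that shortens time moves censored patients into
the period of observation. We avoid this by always transforming the group
whose times are \emph{lengthened}. If $\eta\ge0$ we remove the effect from
the treated, and if $\eta\le0$ we add it to the untreated.

Fix an integer $m\ge0$, the \emph{depth}. If $m\ge1$, assume that
$\pi_k(0)>0$ for all $k$; this is the admissibility of the baseline regime
in Lok et al.~(2004). Put
$$c_k=\min(k+m+1,C),\qquad
R_k=\prod_{j\le K:\ k<j<T\wedge c_k}\frac{1\{A_j=0\}}{\pi_j(0)},$$
$$u_k^+(t,\eta)=\bigl(c_k-\max\{t,\Gamma_k(t,\eta)\}\bigr)_+,\qquad
u_k^-(t,\eta)=\bigl(c_k-\max\{t,\Gamma_k^{-1}(t,\eta)\}\bigr)_+ .$$
For $a\ge1$ define
$$s_{ka}(\eta)=1\{T>k\}\,R_k\Bigl[1\{A_k=0\}\pi_k(a)\,u_k^-(T,\eta)
-1\{A_k=a\}\pi_k(0)\,u_k^+(T,\eta)\Bigr].$$

\begin{defn}\emph{(convex G--estimator).}
The convex G--estimator of depth $m$ is a minimizer over $\Theta$ of
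$\PP\,\ell(\psi)$, where
$$\ell(\psi)=\sum_{k=0}^K\sum_{a=1}^q\int_0^{\psi'x_{ka}}s_{ka}(\eta)\,d\eta.$$
\end{defn}

\begin{thm}\label{crit}\emph{(convex criterion).}
Suppose that Assumptions~\ref{index} and~\ref{mim} hold, and that
$\pi_k(0)>0$ for all $k$ if $m\ge1$. Then $\ell$ is convex and continuously
differentiable in $\psi$, and vanishes for patients who are not seen to
fail. Moreover, for all $k$ and $a\ge1$,
\begin{equation}\label{unb}
E\bigl(s_{ka}(\psi^{*\prime}x_{ka})\,\big|\,H_k,T>k\bigr)=0 .
\end{equation}
\end{thm}

The case of depth $0$ in the standard model, with $C$ an integer, shows
how simple the method is. Then $R_k=1$, and only the last visit $k$ before
an observed failure contributes. With $y=T-k$,
$$s_{ka}(\eta)=1\{A_k=0\}\pi_k(a)\bigl(1-y\max(1,e^{-\eta})\bigr)_+
-1\{A_k=a\}\pi_k(0)\bigl(1-y\max(1,e^{\eta})\bigr)_+ .$$
Thus we classify the failures by their last treatment, with a convex loss
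that depends on the time since the last visit. No rare disease
approximation is involved. At any depth the integrals are elementary, and
the ellipsoid method (Gr\"otschel et al., 1988) minimizes $\PP\ell$ in time
polynomial in the size of the data and the number of digits required.

To state the error bound, let $g_{ka}(\eta)=E(s_{ka}(\eta)|H_k,T>k)$, and put
$$w_{ka}=\inf_{-B\le\eta<\tilde\eta\le B}
\frac{g_{ka}(\tilde\eta)-g_{ka}(\eta)}{\tilde\eta-\eta},$$
$$V_{ka}=1\{k<T<c_k\}\,R_k\bigl[1\{A_k=0\}\pi_k(a)+1\{A_k=a\}\pi_k(0)\bigr].$$
The curvature and the noise level of the criterion are
$$\lambda=\lambda_{\min}\Bigl(E\sum_{k<T}\sum_{a\ge1}w_{ka}x_{ka}x_{ka}'\Bigr),
\qquad \sigma^2=E\sum_k\sum_{a\ge1}V_{ka}^2\|x_{ka}\|^2 .$$
Sums over $k$ are always restricted to $0\le k\le K$.

\begin{thm}\label{err}\emph{(error bound).}
Under the conditions of Theorem~\ref{crit}, suppose that $\lambda>0$ and
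$\sigma<\infty$. Let $r>0$, and let $\hat\psi$ minimize the criterion over
$\Theta$ up to $\lambda r^2/4$. Then
$$P\bigl(\|\hat\psi-\psi^*\|>r\bigr)\le
\frac{16\,(m+1)^{3/2}q^{1/2}\,\sigma}{\lambda\, r}\;n^{-1/2}.$$
Suppose instead that the criterion uses estimates $\hat\pi$, possibly from
the same data, and that with probability at least $1-\alpha$ all of these
satisfy $e^{-\zeta}\pi\le\hat\pi\le e^\zeta\pi$, where $\zeta\le1/(m+1)$.
Then the bound holds with $n^{-1/2}$ replaced by $n^{-1/2}+(m+1)\zeta$ and
with $\alpha$ added.
\end{thm}

The proof is in Appendix~\ref{apperr}. There we also show that in the
standard model
\begin{equation}\label{curv}
w_{ka}\ge e^{-B}\pi_k(0)\pi_k(a)\min_{\tilde a\in\{0,a\}}
E\Bigl(R_k\min(T-k,1)1\{\Gamma_k(T,B)<c_k\}\Big|H_k,A_k=\tilde a,T>k\Bigr).
\end{equation}
So $\lambda>0$ holds if the usual design matrix is nonsingular among
patients who can fail early enough in the window $(k,c_k)$.

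\begin{cor}\label{now}\emph{(no inverse weights).}
Consider the standard model under Assumptions~\ref{index} and~\ref{mim},
with known $\pi_k$, with $C$ an integer or infinite, and with
$\|x_{ka}\|\le M$. Suppose that for $k<C$ the conditional density of $T$
given $(H_k,A_k,T>k)$ is at least $h$ on $(k,k+1)$, and that
$$\lambda_0=\lambda_{\min}\Bigl(h\,E\sum_{k<T\wedge C}\sum_{a\ge1}
\pi_k(0)\pi_k(a)\,x_{ka}x_{ka}'\Bigr)>0 .$$
Then with probability at least $1-\alpha$ the convex G--estimator of depth
$0$ satisfies
$$\|\hat\psi-\psi^*\|\le\frac{32\,e^{3B}q^{1/2}M}{\alpha\lambda_0\sqrt n}.$$
\end{cor}

Indeed, at depth $0$ we have $\sum_{k,a}V_{ka}\le1$, so that $\sigma\le M$,
and the expectation in (\ref{curv}) is at least $he^{-2B}/2$. For
covariates with bounded coordinates $M$ is of order $\sqrt d$. The number
of visits enters only through $\lambda_0$.

If early failures are too rare, a larger depth is needed. The proof below
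shows that $E(R_k|T>k)=1$. Hence, if $\pi_k(0)\ge1-p$ and $\|x_{ka}\|\le M$,
\begin{equation}\label{sig}
\sigma^2\le M^2\sum_{k=0}^K(1-p)^{-\min(m,K-k)} .
\end{equation}
The sample size required by Theorem~\ref{err} is then proportional to the
inverse probability of remaining untreated.

\proofof{Theorem~\ref{crit}}
The function $u_k^-$ is continuous and nondecreasing in $\eta$, and $u_k^+$
is continuous and nonincreasing. Both vanish for $t\ge c_k$. Thus $s_{ka}$
is continuous, nondecreasing, and zero unless $k<T<c_k\le C$. This gives
the assertions on $\ell$. We prove (\ref{unb}) in three steps, working on
the event $T>k$.

First, if $R_k>0$, then $T\wedge c_k=T_{k+1}\wedge c_k$. To see this, let
$j$ be the least integer above $k$ with $j\ge T\wedge c_k$ or $j>K$. The
treatments strictly between $k$ and $j$ are zero, so that $T_{k+1}=T_j$. If
$j\ge T$ or $j>K$, then $T_j=T$. Otherwise $T>j\ge c_k$, and then also
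$T_j>j\ge c_k$. We may therefore replace the argument $T$ of $u_k^\pm$ in
$s_{ka}$ by $T_{k+1}$.

Second, $E(R_kf)=Ef$ for every bounded $f$ of the form
$f(H_k,A_k,T_{k+1})1\{T>k\}$. Let $R_{k,j}$ be the product $R_k$ restricted
to indices up to $j$. Then $R_{k,j}$ and $R_{k,j-1}$ differ only on the
event $j<T\wedge c_k$. On this event $R_{k,j-1}f$ is a function of
$(H_j,T_j)$, and by Assumption~\ref{mim} the additional factor
$1\{A_j=0\}/\pi_j(0)$ has conditional mean one given $(H_j,T_j,T>j)$. Thus
$E(R_{k,j}f)=E(R_{k,j-1}f)$, and we can remove the factors one at a time.

Third, let $\eta^*=\psi^{*\prime}x_{ka}$. If $A_k=0$, then $T_k=T_{k+1}$. If
$A_k=a$, then $T_k=\Gamma_k(T_{k+1},\eta^*)$, and therefore
$u_k^+(T_{k+1},\eta^*)=u_k^-(T_k,\eta^*)$. The left side of (\ref{unb})
thus equals
$$E\Bigl(\bigl[1\{A_k=0\}\pi_k(a)-1\{A_k=a\}\pi_k(0)\bigr]\,
u_k^-(T_k,\eta^*)\,\Big|\,H_k,T>k\Bigr),$$
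which is zero by Assumption~\ref{mim}.
\Endproof

\section{Solving the G--estimating equations}\label{solve}
The convex G--estimator ignores part of the data. We now use it to locate
the solution of whichever G--estimating equation the analyst prefers. Let
$\Psi(\psi)$ be a vector of at least $d$ functions of the observed data
with $E\Psi(\psi^*)=0$. An example in the standard model is
$$\Psi(\psi)=\sum_{k<T\wedge C}\Bigl(x_{kA_k}-\sum_a\pi_k(a)x_{ka}\Bigr)
f_k\bigl(T_k^\psi,H_k\bigr),$$
with $f_k(t,H_k)$ smooth in $t$ and constant for $t\ge k+e^{-B}(C-k)$. Let
$\dot\Psi$ be the derivative with respect to $\psi$, let $\hat J^+$ be the
Moore--Penrose inverse of $\hat J=\PP\dot\Psi(\hat\psi)$, and let $\Pi$ be
the projection onto $\Theta$. Starting from $\hat\psi$, we iterate the map
\begin{equation}\label{iter}
\psi\mapsto\Pi\bigl(\psi-\hat J^+\,\PP\Psi(\psi)\bigr).
\end{equation}

\begin{thm}\label{ref}\emph{(G--estimation without search).}
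Suppose that $J=E\dot\Psi(\psi^*)$ satisfies $\|Jz\|\ge\kappa\|z\|$ for all
$z$, with $\kappa>0$. Suppose that $\|\Psi(\psi^*)\|$, the Frobenius norm
of $\dot\Psi(\psi^*)$ and the Lipschitz constant of $\dot\Psi$ in that norm
are bounded by a variable $F$ with $EF^2\le\beta^2$. Let
$n\ge64^2(\beta/\kappa)^4/\alpha$. Then outside an event of probability
$3\alpha$, for every $\hat\psi\in\Theta$ with
$\|\hat\psi-\psi^*\|\le\kappa/(16\beta)$, the iterates of (\ref{iter})
converge to a point $\tilde\psi$, the distance to $\tilde\psi$ is at least
halved at every step, and
$$\|\tilde\psi-\psi^*\|\le\frac{4\beta}{\kappa\sqrt{\alpha n}} .$$
If the law is fixed, $\psi^*$ is interior to $\Theta$ and $\hat\psi$ is
consistent, then
$\tilde\psi-\psi^*=-J^+\PP\Psi(\psi^*)+o_P(n^{-1/2})$.
\end{thm}

\proof
Put $\rho=\kappa/(16\beta)$ and $\delta=\beta/\sqrt{\alpha n}$, so that
$\delta\le\kappa\rho/4$. Note that $\kappa\le\beta$. By Chebyshev's
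inequality, outside an event of probability $3\alpha$,
$$\|\PP\Psi(\psi^*)\|\le\delta,\qquad
\|\PP\dot\Psi(\psi^*)-J\|\le\delta,\qquad \PP F\le2\beta .$$
Then $\|\hat J-J\|\le\delta+2\beta\rho\le\kappa/2$, so $\hat J^+\hat J=I$
and $\|\hat J^+\|\le2/\kappa$. On the convex set
$\{\psi\in\Theta:\|\psi-\psi^*\|\le\rho\}$ the map inside $\Pi$ has
derivative $\hat J^+(\hat J-\PP\dot\Psi(\psi))$, of norm at most
$(2/\kappa)(2\beta)(2\rho)=1/2$. As $\Pi$ does not increase distances,
(\ref{iter}) is a contraction with factor $1/2$ on this set. It moves
$\psi^*$ by at most $2\delta/\kappa\le\rho/2$. Hence it maps the set into
itself and has a fixed point within $4\delta/\kappa$ of $\psi^*$.

In the last assertion $\tilde\psi$ is interior with probability tending to
one, and then $\hat J^+\PP\Psi(\tilde\psi)=0$. Since $\hat J\to J$ in
probability and $\tilde\psi-\psi^*=O_P(n^{-1/2})$, a Taylor expansion
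around $\psi^*$ finishes the proof.
\Endproof

Thus the inverse weights, when they are needed, determine only the sample
size at which the procedure starts to work. They do not appear in the
final error.

\section{The computational threshold}\label{threshold}
One might hope that a better algorithm would work as soon as the
G--estimating equations themselves pin down $\psi^*$. In this section we
construct trials in which this is not so. We use the standard model
without censoring, with $K\ge1$ and $\Theta=[-1,1]^d$. Treatment is binary
and is assigned at every visit by an independent coin with a fixed rational
probability $p\in(0,1)$. Each $x_{k1}$ is zero or a unit vector $e_j$, so
that the model has one acceleration factor for each level $j$ of a marker.

A \emph{system} consists of Boolean variables $y_1,\ldots,y_v$ and between
$1$ and $v$ clauses. A clause is a triple of literals $y_i$ or $\bar y_i$,
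with repetitions allowed. It is satisfied if exactly one of its three
entries is true. Consider a system with exactly one solution $y^*$.

The marker levels are the $2v$ literals and two symbols $+$ and $-$, so
that $d=2v+2$. Write $b_j=e^{\psi_j}-1$. There is also a neutral level
$\circ$, with $e_\circ=0$ and $b_\circ=0$. The true parameter is given by
$$b_+^*=\tfrac12(1-y_1^*),\qquad b_-^*=b_+^*-\tfrac12,$$
and by $b_j^*=b_+^*$ for true literals $j$ and $b_j^*=b_-^*$ for false ones.
In particular $b^*_{y_1}=0$. There are four kinds of strata. Each stratum
has two lists of levels and an offset:
$$\begin{array}{llll}
\mbox{kind}& I_1&I_0&o\\ \hline
\mbox{scale}&(+)&(-)&1/2\\
\mbox{anchor}&(y_1)&(\circ)&0\\
\mbox{one for each variable }y_i\quad&(y_i,\bar y_i)&(+,-)&0\\
\mbox{one for each clause}&\mbox{its three literals}\quad&(+,-,-)\quad&0
\end{array}$$
Because $y^*$ solves the system, in every stratum
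\begin{equation}\label{perm}
(b_j^*-o:j\in I_1)\quad\mbox{is a permutation of}\quad(b_j^*:j\in I_0).
\end{equation}

A patient is \emph{early} with probability $\varepsilon\in[0,1/2]$ and
\emph{late} otherwise, and this is recorded in $L_0$.
\begin{itemize}
\item For an early patient $L_0$ also contains a level $Z$, uniform on the
$d$ levels. We put $x_{01}=e_Z$, $x_{k1}=0$ for $k\ge1$, and
$T=\Gamma_0^{-1}(\xi,A_0\psi_Z^*)$, with $\xi$ an independent standard
exponential variable.
\item For a late patient $L_0$ contains a stratum $S$. Each kind has
probability $1/4$, and the strata of one kind are equally likely. The
marker $L_1=Z$ is a uniformly chosen entry of the list $I_{A_0}$. Only the
first treatment after visit $0$ has a nontrivial shift function: $x_{01}=0$
and $x_{k1}=e_Z1\{A_1=\cdots=A_{k-1}=0\}$ for $k\ge1$. With
$D=\max(A_1,\ldots,A_K)$ and $\xi$ independent and uniform on
$(-\frac12,\frac12)$,
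\begin{equation}\label{late}
T=K+3+\xi-oA_0+(1-D)\,b_Z^* .
\end{equation}
\end{itemize}
Let ${\cal P}(d,K,\varepsilon)$ be the set of laws obtained from all
systems with $v=(d-2)/2$ variables and exactly one solution.

These laws satisfy Assumption~\ref{mim}. For early patients $T_0=\xi$. Late
patients have $K+1<T<K+4$, so that $T_0^\psi=T+Db_Z$ and
$T_0=K+3+\xi-oA_0+b_Z^*$. By (\ref{perm}) the law of $T_0$ given $(S,A_0)$
does not depend on $A_0$, and $T_0$ does not involve the later coins.

The counterfactual time $T^g$ is obtained by letting a regime $g$ take the
place of the coins. If $y_1^*=1$, then $\psi^*\le0$, so that $T^g$ is at
least the corresponding $T_0$, whose law is that of $T^{\overline0}$. Hence
every regime is stochastically at least as good as no treatment, and we
call treatment \emph{beneficial}. If $y_1^*=0$, then $\psi^*\ge0$, the order
is reversed, and we call treatment \emph{harmful}. In both cases the
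variable strata alone make the mean survival times under ``always treat''
and ``never treat'' differ by at least $1/32$. We refer to the choice
between the two cases as the \emph{direction} of the effect.

\begin{thm}\label{main}\emph{(computational threshold).}
Let
$$N=\frac1{\varepsilon+(1-p)^K}.$$
There is a constant $C_p$, depending only on $p$, such that each statement
in (i) and (ii) holds with probability at least $0.9$ under every law in
${\cal P}(d,K,\varepsilon)$.
\begin{enumerate}[(i)]
\item A G--estimator computed by grid search satisfies
$\|\hat\psi-\psi^*\|_\infty\le C_p\,d\sqrt{(\log d)/n}$. In particular it
finds the direction from $O(d^2\log d)$ patients.
\item Use the convex G--estimator of depth $0$ if
$\varepsilon\ge(1-p)^K$, and of depth $K+5$ otherwise. If
$n\ge C_pd^2K^3N$, it finds the direction. If $n\ge C_pd^6K^3N$, then the
iteration (\ref{iter}) started from it gives
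$\|\tilde\psi-\psi^*\|\le C_pd^{3/2}/\sqrt n$. The running time is
polynomial in $n$, $d$ and $K$.
\item Let $K$, $\varepsilon$ and $n$ be functions of $d$ computable in time
polynomial in $d$, with $K$ and $n$ polynomially bounded and $n\le N/10$.
Suppose that a randomized algorithm with running time polynomial in $d$
finds the direction from $n$ patients with probability at least $2/3$, for
every law in ${\cal P}(d,K,\varepsilon)$ and all large even $d$. Then
${\rm NP}={\rm RP}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{appmain}. As an illustration, take fair coins
and no early patients, so that $N=2^K$. If $K=\lceil c\log_2d\rceil$, then
polynomial-time methods need of the order $d^c$ patients, for $c$ as large
as we please, and $d^{c+2}$ patients suffice up to logarithmic factors. If
$K=d$, then no polynomial sample size is enough. In both cases grid search
needs only $O(d^2\log d)$ patients.

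The result should be compared with Theorem~4.2 and Section~7 of Lok et
al.~(2004), by which the null hypothesis of no effect can be tested without
fitting the SNFTM. In our trials this is easy indeed: in the scale stratum
the means of $T$ given $A_0=0$ and $A_0=1$ differ by at least $p/2$. So a
bounded number of patients shows that treatment has an effect, while its
direction is out of computational reach.

Lok et al.\ assume strictly decreasing survival functions, whereas our late
patients cannot fail before time $K+1$. This does not matter for (iii). For
given $\psi^*$ and $\pi$, Assumption~\ref{mim} is preserved under mixing.
We may therefore add an arbitrarily small fraction of patients with the
same covariate law and an independent exponential $T_0$, and the proof is
unchanged.

\section{Criterion functions}\label{loss}
It would be useful to have a criterion function without inverse weights,
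even a nonconvex one, for instance to compare fitted models by
cross-validation. Call a function $\ell(\psi)$ of one patient's data
\emph{Fisher consistent} if $E_Q(\ell(\psi)-\ell(\psi_Q))\ge0$, whenever
the difference is integrable, for every law $Q$ that has the given
treatment probabilities and satisfies Assumption~\ref{mim} with parameter
$\psi_Q$. The criteria of Section~\ref{convex} are examples.

We keep the coins and the variable $D$ of the preceding section, and take
$d=1$, a binary marker $L_1=Z$, $x_{01}=0$ and
$x_{k1}=Z\,1\{A_1=\cdots=A_{k-1}=0\}$ for $k\ge1$. Let $P$ be the law with
$P(Z=1|A_0)=\frac14+\frac12A_0$ and $T=K+1+\xi$, where $\xi$ is independent
of everything else and has density $t^2e^{-t}/2$. Then $\psi^*=0$. The
G--estimator that solves $\PP(A_0-p)(T_0^\psi-K-4)=0$ is an instrumental
variable estimator, since $T_0^\psi=T+(e^\psi-1)ZD$. Its asymptotic variance
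is
$$\frac{12}{p(1-p)P(D=1)^2}\le\frac{12}{p^3(1-p)},$$
uniformly in $K$.

\begin{thm}\label{nol}\emph{(every criterion pays the inverse weight).}
Let $\ell$ be Fisher consistent in this model, and let
$G_\psi=\ell(\psi)-\ell(0)$ be square integrable under $P$. If
$0<b=e^\psi-1\le1$, then
$$E_PG_\psi\le5\,b\,(1-p)^{K/2}\bigl(E_PG_\psi^2\bigr)^{1/2}.$$
Consequently, if $E_PG_\psi=\frac12\omega\psi^2+o(\psi^2)$ with $\omega>0$
and $E_PG_\psi^2=\nu\psi^2+o(\psi^2)$, then the sandwich variance of $\ell$
satisfies $\nu/\omega^2\ge(1-p)^{-K}/100$.
\end{thm}

\proof
Define $P^-$ as $P$, but with $P^-(Z=1|A_0)=\frac34-\frac12A_0$. Under
$Q=(P+P^-)/2$ the marker is a fair coin, independent of $A_0$. Define
$\tilde Q$ as $Q$, but with $T=K+1+\xi+bZ(1-D)$. Under $\tilde Q$ we have
$T_0^\psi=K+1+\xi+bZ$, so $\tilde Q$ belongs to the model with parameter
$\psi$, while $P^-$ belongs to it with parameter $0$. All these laws have
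bounded densities with respect to $P$, and $dQ/dP\le2$. Fisher consistency
gives $E_{P^-}G_\psi\ge0\ge E_{\tilde Q}G_\psi$. Hence, with
$\Lambda=d\tilde Q/dQ$,
$$E_PG_\psi\le2E_QG_\psi\le2E_Q\bigl(G_\psi(1-\Lambda)\bigr)
\le2\bigl(2E_PG_\psi^2\bigr)^{1/2}\bigl(E_Q(1-\Lambda)^2\bigr)^{1/2}.$$
We have $\Lambda=1$ outside the event $\{Z=1,D=0\}$, which has
$Q$-probability $(1-p)^K/2$. On this event $\Lambda=e^b(1-b/\xi)_+^2$ with
$\xi=T-K-1$, so that $|1-\Lambda|\le2b\max(1,1/\xi)$. Since
$E_Q\xi^{-2}=1/2$, we find $E_Q(1-\Lambda)^2\le3b^2(1-p)^K$. The first
assertion follows because $2\sqrt6\le5$. For the second, divide by $\psi^2$
and let $\psi\downarrow0$.
\Endproof

\section{Summary and extensions}
We have shown that an SNFTM with a linear predictor can be fitted by convex
minimization, given the treatment probabilities and under administrative
censoring. In the standard model, with a nondegenerate design and failures
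between consecutive visits, no inverse weights are needed. A contraction
then leads to the solution of any smooth, locally nonsingular G--estimating
equation.

When failures come long after the informative decisions, the convex method
needs a sample size proportional to the inverse probability of remaining
untreated. In the trials of Section~\ref{threshold} every polynomial-time
method needs this too, unless ${\rm NP}={\rm RP}$, although exhaustive
search does not.

Three limitations should be kept in mind. The lower bounds concern the worst
case, and particular studies with long latency may be easy. The estimator of
depth $0$ relies on the model being correct immediately after a treatment
decision; a known delay can be built into $\Gamma_k$, at the cost of a
larger depth. Finally, we have not treated continuous time, or shift
functions that involve several linear predictors at once.

\begin{appendix}

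\section{The error bound}\label{apperr}

\proofof{Theorem~\ref{err}}
Write $G_\psi=\ell(\psi)-\ell(\psi^*)$. By (\ref{unb}) and the definition of
$w_{ka}$, for $\psi\in\Theta$,
\begin{equation}\label{sc}
EG_\psi=E\sum_{k<T}\sum_{a\ge1}\int_{\psi^{*\prime}x_{ka}}^{\psi'x_{ka}}
g_{ka}(\eta)\,d\eta\ge\tfrac12\lambda\|\psi-\psi^*\|^2 .
\end{equation}
Let $Y$ be the supremum of $|\PP G_\psi-EG_\psi|$ over
$\|\psi-\psi^*\|\le r$. Only the visits $k=\lceil T\rceil-1-i$ with
$0\le i\le m$ can contribute to $G_\psi$. Thus $G_\psi$ is a sum of
$(m+1)q$ terms indexed by $(i,a)$, where a term is zero if its visit does
not exist. Each term is a function of $(\psi-\psi^*)'x_{ka}$ that vanishes
at zero, and it has Lipschitz constant $(m+1)V_{ka}$ because
$0\le u_k^\pm\le m+1$.

We use the contraction inequality (Ledoux and Talagrand, 1991,
Theorem~4.12). It states that
$E\sup_t|\sum_l\epsilon_l\varphi_l(t_l)|\le2E\sup_t|\sum_l\epsilon_lt_l|$
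for independent random signs $\epsilon_l$, contractions $\varphi_l$ with
$\varphi_l(0)=0$, and $t$ ranging over a bounded subset of $\RR^n$. Together
with symmetrization it bounds the expected supremum for the term $(i,a)$ by
$$4r(m+1)\bigl(EV_{ka}^2\|x_{ka}\|^2/n\bigr)^{1/2},\qquad
k=\lceil T\rceil-1-i .$$
Summing over $(i,a)$ and using the Cauchy--Schwarz inequality, we obtain
$$EY\le4r(m+1)^{3/2}q^{1/2}\sigma\,n^{-1/2}.$$
Suppose that $\|\hat\psi-\psi^*\|>r$, and let $\psi$ be the point at
distance $r$ from $\psi^*$ on the segment to $\hat\psi$. By convexity
$\PP G_\psi\le\lambda r^2/4$, and so $Y\ge\lambda r^2/4$ by (\ref{sc}).
Markov's inequality gives the first assertion.

With estimated probabilities, each $s_{ka}$ is multiplied by a positive
factor that does not depend on $\eta$, so the criterion remains convex. On
the event in the theorem this factor lies between $e^{-(m+1)\zeta}$ and
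$e^{(m+1)\zeta}$, and hence within $2(m+1)\zeta$ of $1$. For
$\|\psi-\psi^*\|\le r$ the value $\PP G_\psi$ then changes by at most
$$Y'=2(m+1)^2\zeta r\;\PP\sum_{k,a}V_{ka}\|x_{ka}\| .$$
The sum has at most $(m+1)q$ nonzero terms, whence
$EY'\le2(m+1)^{5/2}q^{1/2}\zeta r\sigma$. The preceding argument applies
with $Y+Y'$ in place of $Y$.
\Endproof

\proofof{(\ref{curv})}
Fix $t>k$ with $\Gamma_k(t,B)<c_k$. For $0\le\eta\le B$ we have
$u_k^+(t,\eta)=c_k-\Gamma_k(t,\eta)$, which decreases in $\eta$ at rate
$e^\eta\min(t-k,1)$. For $-B\le\eta\le0$,
$$\Gamma_k^{-1}(t,\eta)=k+\min\bigl\{e^{-\eta}(t-k),\;t-k+1-e^\eta\bigr\}
\le\Gamma_k(t,B).$$
So $u_k^-(t,\eta)=c_k-\Gamma_k^{-1}(t,\eta)$, which increases at rate
$e^{-\eta}(t-k)$ or $e^\eta$. All these rates are at least
$e^{-B}\min(t-k,1)$. The remaining contributions to $s_{ka}$ are
nondecreasing. Taking conditional expectations, we obtain the bound with
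$\tilde a=a$ for difference quotients within $[0,B]$, and with $\tilde a=0$
for those within $[-B,0]$. The smaller bound holds throughout.
\Endproof

\section{The computational threshold}\label{appmain}
In this appendix we prove Theorem~\ref{main} through two lemmas. The first
shows that simple G--estimating equations identify $\psi^*$ globally and
stably. The second shows that systems are hard to solve. The symbols
$\lesssim$ and $\gtrsim$ hide constants that depend only on $p$.

For each possible stratum $s$ and $i=1,2$, define
$$\Psi_{si}(\psi)=1\{\mbox{late},\,S=s\}\,(A_0-p)\,(T_0^\psi-K-3)^i .$$

\begin{lem}\label{ident}
Under every law in ${\cal P}(d,K,\varepsilon)$ we have $E\Psi(\psi^*)=0$ and
$\|E\Psi(\psi)\|_\infty\gtrsim d^{-1}\|\psi-\psi^*\|_\infty$ for all
$\psi\in\Theta$.
\end{lem}

\proof
For a stratum $s$ of the system let
$$\Delta_{si}=\frac1{|I_1|}\sum_{j\in I_1}(b_j-o)^i
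-\frac1{|I_0|}\sum_{j\in I_0}b_j^i .$$
By (\ref{perm}) this vanishes at $\psi^*$. The variable $D$ is independent
of $(S,A_0,Z,\xi)$. If $D=0$, then $T_0^\psi=T_0$, and this event
contributes nothing to $E\Psi$. If $D=1$, then
$T_0^\psi-K-3=\xi-oA_0+b_Z$ with $\xi$ centered. Therefore
$$E\Psi_{si}(\psi)=P(\mbox{late},\,S=s)\,p(1-p)\,P(D=1)\,\Delta_{si}.$$
The first factor is at least $1/(4d)$, and $P(D=1)\ge p$. Also
$|\psi_j-\psi_j^*|\le e|b_j-b_j^*|$. It thus suffices to show that
$\|b-b^*\|_\infty\le1800\,\delta$, where $\delta=\max_{s,i}|\Delta_{si}|$.
As $|b_j|\le2$ and $|b_j^*|\le1/2$, we may assume that $\delta\le1/600$.

The scale stratum gives $|b_+-b_--\frac12|\le\delta$, so that
$b_+-b_-\ge\frac14$. In the stratum of the variable $y_i$ the means of the
two lists differ by at most $\delta$, and their variances by at most
$5\delta$. The standard deviation of a pair is half its gap, and is at least
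$1/8$ for $(b_+,b_-)$. So the standard deviations differ by at most
$40\delta$. It follows that the larger of $b_{y_i}$ and $b_{\bar y_i}$ is
within $41\delta$ of $b_+$, and the smaller within $41\delta$ of $b_-$.
Declare the literal with the larger value to be true.

Suppose that a clause then has $t$ true entries. The sum of its three
values $b_j$ is within $123\delta$ of $tb_++(3-t)b_-$, and by the clause
stratum it is within $3\delta$ of $b_++2b_-$. Hence
$|t-1|(b_+-b_-)\le126\delta<\frac14$, which forces $t=1$. Our assignment
therefore solves the system, and equals $y^*$ by uniqueness.

The anchor stratum gives $|b_{y_1}|\le\delta$. So the one of $b_+,b_-$ whose
true value is zero is within $42\delta$ of it. The other is within
$43\delta$ of its true value, and every literal is within $84\delta$ of its
true value.
\Endproof

\begin{lem}\label{sat}
If a randomized polynomial-time algorithm finds, with probability at least
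$2/3$, the solution of every system that has exactly one solution, then
${\rm NP}={\rm RP}$.
\end{lem}

\proof
Valiant and Vazirani~(1986) proved that ${\rm NP}={\rm RP}$ if a randomized
polynomial-time algorithm distinguishes Boolean formulas with exactly one
satisfying assignment from unsatisfiable ones. Write a formula as a circuit
of NOR gates. For a gate with inputs $y,y'$ introduce an output variable $z$
and three further variables $z_1,z_2,z_3$, with the clauses
$$(y,z_1,z),\qquad(y',z_2,z),\qquad(z_1,z_2,z_3).$$
If $y=y'=0$, then $z_1=z_2=1-z$, and the third clause forces $z=z_3=1$.
Otherwise $z=0$, $z_1=1-y$, $z_2=1-y'$ and $z_3=y+y'-1$. So the new
variables are uniquely determined, and $z$ is the NOR of the inputs. For the
final output $z$ add the clause $(z,\bar z,\bar z)$, which forces $z=1$.

The resulting system has no more clauses than variables, and its solutions
correspond one to one to the satisfying assignments. We run the algorithm
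within its time bound and accept if its output solves the system.
\Endproof

\proofof{Theorem~\ref{main}}
The sum $\psi_+^*+\psi_-^*$ equals $\log\frac12$ if treatment is beneficial
and $\log\frac32$ if it is harmful. Hence any estimate with
$\|\hat\psi-\psi^*\|_\infty\le1/5$ reveals the direction.

(i) At most $d$ strata have positive probability. For each of them,
$\Psi_{si}(\psi)$ is a linear combination of a bounded number of the
functions $1,b_j,b_j^2$, with bounded random coefficients that do not depend
on $\psi$. By Hoeffding's inequality and a union bound, with probability at
least $0.9$,
$$\sup_{\psi\in\Theta}\|\PP\Psi(\psi)-E\Psi(\psi)\|_\infty
\lesssim\sqrt{(\log d)/n}.$$
Let $\hat\psi$ minimize $\|\PP\Psi(\psi)\|_\infty$ over a grid of mesh
$n^{-1/2}$. At the grid point nearest to $\psi^*$ we have
$\|E\Psi\|_\infty\lesssim n^{-1/2}$. So the function
$\psi\mapsto\|E\Psi(\psi)\|_\infty$ is of order $\sqrt{(\log d)/n}$ at
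$\hat\psi$, and Lemma~\ref{ident} gives the claim.

(ii) We apply Theorem~\ref{err} with $B=q=1$. At depth $0$ only the visit
$k=0$ of the early patients contributes, so that $\sigma^2\le\varepsilon$.
Their conditional failure density is bounded away from zero on $(0,1)$, and
(\ref{curv}) gives $\lambda\gtrsim\varepsilon/d$.

At depth $K+5$ consider the visit $k=1$ of a late patient. Here $T-1>1$,
$\Gamma_1(T,1)<K+6<c_1$ and $E(R_1|H_1,A_1)=1$. Thus
$w_{11}\ge p(1-p)/e$ by (\ref{curv}). Through the variable strata each of
the $d$ levels occurs as $Z$ with probability $\gtrsim1/d$, so that
$\lambda\gtrsim1/d$. By (\ref{sig}), $\sigma^2\le(1-p)^{-K}/p$.

Since $\min\{1/\varepsilon,(1-p)^{-K}\}\le2N$, for the chosen depth we have,
with probability at least $0.95$,
$$\|\hat\psi-\psi^*\|\lesssim dK^{3/2}\sqrt{N/n}.$$
This proves the statement on the direction. Next, $\psi^*$ is interior to
$\Theta$, and letting $\psi\to\psi^*$ in Lemma~\ref{ident} shows that
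Theorem~\ref{ref} applies with $\kappa$ of order $d^{-3/2}$. For any one
patient at most two coordinates of $\Psi$ are nonzero. They depend on a
single coordinate of $\psi$, and are bounded together with their first two
derivatives. So we can take $\beta$ to be a constant. If $n\ge C_pd^6K^3N$
with $C_p$ large, then the conditions of Theorem~\ref{ref} on $n$ and on
$\hat\psi$ hold with $\alpha=0.01$, and $O(\log n)$ iterations give the
stated error.

(iii) Let a system with exactly one solution be given. Without knowing the
solution we can generate patients as follows. Every patient is late, the
variables $S$, $Z$, $\xi$ and the coins are drawn as in
Section~\ref{threshold}, and
$$T=K+3+\xi-oA_0 .$$
By (\ref{late}), such a patient can be coupled with a patient from the true
law so that the two agree unless the latter is early or has $D=0$. This has
probability at most $1/N$. Two samples of size $n\le N/10$ therefore agree
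with probability at least $9/10$. The simulation takes time polynomial in
$d$, and its rational probabilities can be produced from fair bits with a
total error below $1/100$.

Applied to the simulated sample, the supposed algorithm returns the
direction, and hence $y_1^*$, with probability at least
$\frac23-\frac1{10}-\frac1{100}>0.55$. A majority vote over $O(\log d)$
independent runs reduces the error probability to $1/(3v)$. We let each
variable in turn play the role of $y_1$, and obtain $y^*$ with probability
at least $2/3$. Systems of bounded size can be solved by enumeration.
Lemma~\ref{sat} now gives ${\rm NP}={\rm RP}$.
\Endproof

\end{appendix}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Dimitriadis, T., Fissler, T. and Ziegel, J. (2020). The efficiency
gap. arXiv:2010.14146.
\item Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for
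censored data. \emph{Annals of Statistics} 22, 732--746.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988).
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Hern\'an, M.A. and Robins, J.M. (2020). \emph{Causal Inference: What
If}. Chapman \& Hall/CRC.
\item Honor\'e, B.E. (1992). Trimmed LAD and least squares estimation of
truncated and censored regression models with fixed effects.
\emph{Econometrica} 60, 533--565.
\item Jin, Z., Lin, D.Y., Wei, L.J. and Ying, Z. (2003). Rank-based
inference for the accelerated failure time model. \emph{Biometrika} 90,
341--353.
\item Joffe, M.M., Yang, W.P. and Feldman, H. (2012). G-estimation and
artificial censoring: problems, challenges, and applications.
\emph{Biometrics} 68, 275--286.
\item Kane, D., Liu, S., Lovett, S. and Mahajan, G. (2022).
Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.
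\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach
Spaces}. Springer.
\item Lok, J.J., Gill, R.D., van der Vaart, A.W. and Robins, J.M. (2004).
Estimating the causal effect of a time-varying treatment on time-to-event
using structural nested failure time models. \emph{Statistica Neerlandica}
58, 271--295. arXiv:math/0409165.
\item Osband, K. (1985). \emph{Providing Incentives for Better Cost
Forecasting}. Ph.D. thesis, University of California, Berkeley.
\item Picciotto, S., Hern\'an, M.A., Page, J.H., Young, J.G. and Robins,
J.M. (2012). Structural nested cumulative failure time models to estimate
the effects of interventions. \emph{Journal of the American Statistical
Association} 107, 886--900.
\item Robins, J.M. (1992). Estimation of the time-dependent accelerated
failure time model in the presence of confounding factors.
\emph{Biometrika} 79, 321--334.
\item Robins, J.M. (2000). Marginal structural models versus structural
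nested models as tools for causal inference. In \emph{Statistical Models in
Epidemiology, the Environment, and Clinical Trials}, 95--133. Springer.
\item Valiant, L.G. and Vazirani, V.V. (1986). NP is as easy as detecting
unique solutions. \emph{Theoretical Computer Science} 47, 85--93.
\item Van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item Vansteelandt, S. and Joffe, M. (2014). Structural nested models and
G-estimation: the partially realized promise. \emph{Statistical Science}
29, 707--731.
\item Vittinghoff, E. and Bauer, D.C. (2006). Case-only analysis of
treatment--covariate interactions in clinical trials. \emph{Biometrics} 62,
769--776.
\item Yang, S., Pieper, K. and Cools, F. (2020). Semiparametric estimation
of structural failure time models in continuous-time processes.
\emph{Biometrika} 107, 123--136.
\item Zhu, Y. (2018). Learning non-smooth models: instrumental variable
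quantile regressions and related problems. arXiv preprint.
\end{list}

\end{document}
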